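# Identifiability of Noisy Gaussian Graphical Models on Arbitrary Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

When a Gaussian graphical model is observed through independent noise of unknown variances, the data determine only $K^{-1}+D$, where $K$ is the precision matrix and $D$ is diagonal. The resulting ambiguity is understood for trees. For general graphs, existing work recovers how the biconnected blocks fit together and leaves their interiors unresolved.

We determine, for every graph, which parameters are generically identifiable up to finitely many values. Say that a vertex *sees* a non-edge if it is adjacent to both ends. Then $(K,D)$ is identifiable exactly when the vertices can be matched to distinct non-edges that they see, subject to a single correction caused by the triangular prism. The same matching gives the dimension of the model and decides the identifiability of each noise variance and each edge weight. It also decides which edges can be detected, and for which graphs a small bound on the noise makes the structure identifiable.

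## 1 Introduction

Gaussian graphical models describe dependence in power grids, gene networks and neural recordings. In these applications each variable is measured by its own imperfect instrument. Measurement noise generally makes the observed precision matrix dense, so its zeros no longer reveal the graph. Learning the graph when the noise variances are unequal and unknown is called *robust model selection*.

Katiyar, Hoffmann and Caramanis [2] showed that a tree can be recovered up to exchanges of leaves with their neighbors. Zahin, Anguluri, Sankar, Kosut and Dasarathy [1] took up general graphs. They showed that counting part of the noise as signal changes the edges inside a block, and they gave an algorithm that recovers the tree of blocks up to leaf exchanges. They also asked for a bound on the noise under which the graph itself is identifiable.

For a biconnected graph, the tree of blocks is a single point. Yet the competing explanations in [1] have extra edges whose weights are tied to the other parameters, and such coincidences can often be recognized from the distribution. We ask how much of the ambiguity remains for generic parameters. Our contributions are as follows.

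- We give a necessary and sufficient condition for generic finite identifiability, valid for every graph and every set of noisy vertices (Theorem 2.3). It assumes nothing about degree, girth, signs or correlation decay. It is decided by bipartite matching, and it applies separately to each noise variance and edge weight.
- We compute the dimension of every such model. The natural matching count is correct except for one six-vertex obstruction. Most of the proof consists of showing that there is no other.
- We decide exactly when two nested graphs are indistinguishable. This characterizes the graphs for which a noise bound of the kind sought in [1] singles out the true graph as the explanation of least dimension (Theorem 2.4).

We do not count the finitely many solutions at large noise, and we do not classify equivalences between non-nested graphs.

### 1.1 Related Work

Robust model selection for trees is studied in [2, 3, 4], and [2] also gives side conditions that identify the tree exactly. The closest work to ours is [1]. Leonelli [5] describes the edges created when variances are perturbed. Sufficient conditions in related models are given in [6] for sparse-inverse-plus-sparse covariances and in [7] for directed models with measurement error.

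Exact generic criteria are known for a few other Gaussian models with hidden variables. In unrestricted factor analysis, the Ledermann bound governs identifiability [8, 9]. For a single factor with dependent residuals, the criterion involves odd cycles in the complement graph [10, 11]; see [12] for directed graphs. For sparse factor analysis, [13] bounds the dimension and [14] gives a sufficient matching criterion. These results do not cover our setting, in which every observation has its own hidden variable and the hidden variables interact through an arbitrary graph.

We use the standard reduction of finite identifiability to a Jacobian rank, as in [8, 12], and the relation between ranks and matchings [15]. The words *flex* and *stress* come from rigidity theory [16]. Comparing models through their Zariski closures follows [17].

## 2 Preliminaries and Problem Statement

**Graph theory.** Let $G=(V,E)$ be a simple graph with $p$ vertices. We write $N(v)$ for the neighborhood of $v$, $N[v]=N(v)\cup\{v\}$, and $G[T]$ for the subgraph induced by $T$. The complement graph is $\bar G=(V,\bar E)$, and its degrees are $\bar d(v)$. Elements of $\bar E$ are *non-edges*.

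A vertex $v$ *sees* $ij\in\bar E$ if $i,j\in N(v)$. Let $R(T)$ be the set of non-edges seen by at least one vertex of $T$. A set is a *module* if each vertex outside it is adjacent to all of it or to none of it.

**Gaussian graphical models.** A vector $\mathbf X\sim\mathcal N(0,K^{-1})$ has graph $G$ if, for $i\ne j$, we have $K_{ij}\ne0$ exactly when $ij\in E$.

### 2.1 The Robust Model Selection Problem

We observe $\mathbf Y=\mathbf X+\mathbf Z$, where $\mathbf Z\sim\mathcal N(0,D)$ is independent of $\mathbf X$ and $D$ is diagonal. The observed covariance is
$$\Sigma^o=\phi(K,D)=K^{-1}+D .$$
Let $U\subseteq V$ be the set of vertices whose noise variance is unknown. Known variances can be subtracted, so we take $D_{vv}>0$ on $U$ and $D_{vv}=0$ elsewhere. Let $\Theta_{G,U}$ be the set of these pairs $(K,D)$, where $K\succ0$ has graph $G$. *Generic* means outside a set of Lebesgue measure zero.

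**Definition 2.1 (Identifiability).** A function of the parameters is *identifiable* if, for generic $\theta\in\Theta_{G,U}$, it takes finitely many values on $\{\theta'\in\Theta_{G,U}:\phi(\theta')=\phi(\theta)\}$.

### 2.2 An Identifiability Result

The *prism* consists of two triangles $a_1a_2a_3$ and $b_1b_2b_3$ together with the three edges $a_ib_i$. It is the complement of a 6-cycle. Let $\pi(T)$ be the number of connected components of $G[T]$ that are prisms.

A *prism module* is a module that induces a prism. Distinct prism modules are disjoint. Otherwise their intersection and difference would be modules, and the prism has no module with between two and five vertices.

**Definition 2.2 (Matching number).** Mark one non-edge inside each prism module. The bipartite graph $\mathcal B(G)$ has sides $V$ and $\bar E$. It links each vertex to the non-edges that it sees, except that a marked non-edge is not linked to vertices of its own prism. Let $\nu(U)$ be the size of a maximum matching between $U$ and $\bar E$ in $\mathcal B(G)$.

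**Theorem 2.3 (Identifiability).** *Let $G$ be any graph and $U\subseteq V$. Let $F$ be the set of vertices of $U$ missed by some maximum matching between $U$ and $\bar E$.*

*(a) The model $\phi(\Theta_{G,U})$ has dimension $p+|E|+\nu(U)$.*

*(b) The variance $D_{vv}$ is identifiable if and only if $v\notin F$.*

*(c) For $ij\in E$, the weight $K_{ij}$ is identifiable if and only if $N[i]\cap N[j]\cap F=\emptyset$.*

*(d) The pair $(K,D)$ is identifiable if and only if $\nu(U)=|U|$. Equivalently,*
$$|R(T)|\ \ge\ |T|+\pi(T)\qquad\text{for all }T\subseteq U .$$

*In (b) and (c), a parameter that is not identifiable generically has a continuum of values consistent with $\Sigma^o$.*

The proof is outlined in Section 3 and given in the appendices. All four parts can be evaluated in polynomial time: list the prism modules, build $\mathcal B(G)$, and compute $\nu(U)$ and each $\nu(U\setminus\{v\})$.

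The correction is necessary. For the prism with $U=V$, there are 21 parameters and 21 observed covariances, and the vertices can be matched to distinct non-edges that they see. Nevertheless, the model has dimension 20.

The theorem also determines how many sensors must be calibrated to make the whole model identifiable. The minimum is $p-\nu(V)$, and the vertices missed by any maximum matching are an optimal choice.

### 2.3 Structure Recovery

Now let $U=V$ and let the graph be unknown. Write $\nu(G)$ for $\nu(V)$, and define the *score*
$$s(G)=|E|+\nu(G).$$
An *explanation* of $\Sigma^o$ is a triple $(H,K',D')$ with $\phi(K',D')=\Sigma^o$, where $K'\succ0$ has graph $H$ and $D'\succeq0$ is diagonal. Let $\mathcal V_G$ be the Zariski closure of $\phi(\Theta_{G,V})$. We write $G\sim H$ if $\mathcal V_G=\mathcal V_H$, that is, if the two graphs impose the same polynomial equations on the observed covariance.

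**Theorem 2.4 (Structure).**

*(a) For generic parameters of $G$, every explanation satisfies $s(H)\ge s(G)$, with equality exactly when $H\sim G$.*

*(b) Let $G\subseteq H$ be graphs on $V$. Then $G\sim H$ if and only if $s(G)=s(H)$. In that case $H$ explains the generic covariance generated by $G$, and $G$ explains the covariances generated by a nonempty open set of parameters of $H$. Otherwise $G$ does so only for a null set of parameters of $H$.*

*(c) For generic $K$ with graph $G$ there is $\delta_0>0$ with the following property. Let $\delta\le\delta_0$ and $0<D_{vv}<\delta$ for all $v$, and consider the explanations whose noise variances are below $\delta$. Among these, $G$ is the only graph of minimum score if and only if*
$$\nu(G+e)\ge\nu(G)\qquad\text{for every }e\in\bar E. \tag{1}$$
*Moreover, $(K,D)$ is the only one of these explanations with graph $G$ if and only if $\nu(G)=p$.*

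By (b), an edge $e$ of $G$ can generically be detected against the alternative $G-e$ exactly when $\nu(G-e)\le\nu(G)$. Part (b) also shows why a tie cannot simply be broken in favor of the sparser graph: that rule is wrong on an open set of parameters of the denser one.

We give three examples.

1. **Trees.** A leaf sees nothing, and every other vertex sees a non-edge that no other vertex sees. So the unidentifiable variances are exactly those at the leaves, in agreement with [2].
2. **Cycles.** A cycle of length $p\ge5$ is a single block, yet $\nu=p$, so all its parameters are identifiable. A chord that closes a triangle lowers $\nu$ by one. No bound on the noise excludes such a chord.
3. **Girth at least five and minimum degree at least three.** Each vertex sees at least three non-edges that no other vertex sees. Hence $\nu(G)=\nu(G+e)=p$ for all $e$, and both uniqueness conclusions in (c) hold.

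## 3 Analysis of the Matching Criterion

With $\Sigma=K^{-1}$, the differential of $\phi$ is
$$d\phi(\dot K,\dot D)=\Sigma\,(K\dot DK-\dot K)\,\Sigma. \tag{2}$$
A change $\dot D$ in the noise can therefore be offset by a change in $K$ exactly when $K\dot DK$ vanishes on $\bar E$. This linear system has the $\bar E\times V$ matrix
$$M=M(G),\qquad M_{ij,v}=K_{iv}K_{jv}.$$
The entry $M_{ij,v}$ is nonzero exactly when $v$ sees $ij$. Let $r(U)$ be the generic rank of the columns indexed by $U$.

**Theorem 3.1.** *For every graph and every $U\subseteq V$,*
$$r(U)=\nu(U)=\min_{T\subseteq U}\big\{\,|U\setminus T|+|R(T)|-\pi(T)\,\big\}.$$

If the nonzero entries of $M$ were independent variables, its rank would automatically be a matching number. Here each $K_{uv}$ can occur in both column $u$ and column $v$, so terms of a determinant can cancel. The following proposition controls these cancellations.

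**Proposition 3.2.** *Let $G$ be connected and not a prism. If, for generic $K$, the kernel of $M$ contains a vector with no zero entry, then the rows of $M$ are generically independent.*

**Proof Outline.** Differentiating in an edge weight gives an identity between kernel vectors and row relations (Lemma A.3). This identity confines row relations to the support of a kernel vector, which reduces Theorem 3.1 to Proposition 3.2 (Lemma A.4).

For the proposition, a second differentiation shows that a nonzero row relation must involve every vertex (Lemma A.5). A smallest counterexample therefore has only $p$ or $p+1$ non-edges. Comparing coefficients and counting a trace leaves only complements of disjoint unions of cycles. A specialization of $K$ then eliminates all of these except the complement of the 6-cycle.

## 4 Conclusion and Future Directions

**Conclusion.** Generic finite identifiability under unknown independent noise is governed, on every graph, by a matching of vertices to non-edges. The prism is the only correction. The matching gives the model dimension and hence decides equivalence of nested graphs.

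**Future Directions.** Two global questions remain open here. The first is to count the solutions when they are finite and the noise is unbounded. The second is to describe $\sim$ for non-nested graphs, where it includes leaf exchanges. Finally, although the score of a given graph is easy to compute, we give no efficient method for minimizing it over explanations.

---

# Appendix

## A Theory: The Rank of $M$

We treat the edge weights as indeterminates and work over $\mathbb F=\mathbb R(K_{uv}:uv\in E)$. The matrix $M$ does not involve the diagonal of $K$, so in this appendix we set that diagonal to zero. Besides Hall's theorem, we use the following fact.

**Fact 1 (König; see [15]).** In a bipartite graph, a maximum matching and a minimum vertex cover have the same size. If the nonzero entries of a matrix are distinct indeterminates, its rank is the least number of rows and columns that cover those entries.

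### A.1 Flexes and Stresses

A *flex* is a vector $c\in\mathbb F^V$ with $Mc=0$. With $C=\operatorname{diag}(c)$, this says that $KCK$ vanishes on $\bar E$.

A set $F$ is *flexible* if it is the support of a flex. Equivalently, each column in $F$ lies in the span of the other columns in $F$. This condition is unaffected by extending the field. Every $U$ has a largest flexible subset $F$, and
$$r(U)=|U\setminus F|+r(F).$$

A *stress for $F$* is a symmetric matrix $\Omega$ over $\mathbb F$ that is zero outside $\bar E$ and satisfies $(K\Omega K)_{uu}=0$ for all $u\in F$. Stresses for $F$ are the linear relations among the rows of $M$ restricted to the columns $F$. We write $W=K\Omega$ and $Q=K\Omega K$. The diagonal of $W$ is zero.

**Lemma A.1.** *For the prism, $M$ has rank five. In every graph, $r(T)\le|R(T)|-\pi(T)$ and $r(U)\le\nu(U)$.*

*Proof.* In the prism, the non-edge $a_ib_j$, with $i\neq j$, is seen by exactly $a_j$ and $b_i$. These incidences form a 12-cycle, so the rank is at least five. For $\{i,j,k\}=\{1,2,3\}$, put $\rho_k=K_{a_ia_j}/K_{b_ib_j}$ and
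$$c_{a_j}=\frac{\rho_j}{K_{a_jb_j}},\qquad c_{b_i}=-\frac{\rho_j\rho_k}{K_{a_ib_i}} .$$
Then $(Mc)_{a_ib_j}=K_{a_ia_j}\rho_j-K_{b_ib_j}\rho_j\rho_k=0$. So the rank is five.

The six non-edges inside a prism component of $G[T]$ are seen by no other vertex of $T$. Each such component therefore gives a row relation, and these relations have disjoint supports. Hence $r(T)\le|R(T)|-\pi(T)$.

Let $L(T)$ be the neighborhood of $T$ in $\mathcal B(G)$. By Hall's theorem, the last claim follows if every minimal set $T$ with $|L(T)|<|T|$ has dependent columns.

Take such a $T$. An element of $R(T)\setminus L(T)$ is the marked non-edge of a prism module $\Pi$ that meets $T$ and has no neighbor in $T\setminus\Pi$. Suppose that $T\cap\Pi\ne\Pi$. By the 12-cycle structure, $T\cap\Pi$ sees at least $|T\cap\Pi|+1$ non-edges inside $\Pi$, and it is linked to at least $|T\cap\Pi|$ of them. None is seen by $T\setminus\Pi$. Thus $|L(T\setminus\Pi)|<|T\setminus\Pi|$, contradicting minimality.

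So each such $\Pi$ is a component of $G[T]$. It follows that $r(T)\le|R(T)|-\pi(T)\le|L(T)|<|T|$. ∎

In the next two lemmas, $c$ is a flex with support $F$, and $S_t=\{s:ts\in R(F)\}$ for $t\in V$.

**Lemma A.2.** *The submatrix $K_{S_t,\,N(t)\cap F}$ has independent rows. Every nonempty $S\subseteq S_t$ has more than $|S|$ neighbors in $N(t)\cap F$. Every prism component of $G[F]$ is a module of $G$.*

*Proof.* Let $J$ be the set of neighbors of $S$ in $N(t)\cap F$. Since $S$ and $J$ are disjoint, the nonzero entries of $K_{S,J}$ are distinct indeterminates. The equations $(Mc)_{ts}=0$ for $s\in S$ say that $K_{S,J}$ annihilates $(c_wK_{wt})_{w\in J}$. This vector has no zero entry, so deleting a column never lowers the rank.

By Fact 1, a minimum cover therefore contains no column. No row is zero, so the rank is $|S|$. The kernel is nonzero, so $|J|>|S|$.

If $t$ lies in a prism component, then $|N(t)\cap F|=3$ and hence $|S_t|\le2$. Thus $S_t$ consists of the two non-neighbors of $t$ in the prism. An outside vertex adjacent to a prism neighbor of $t$ must then be adjacent to $t$. Since the prism is connected, it is a module. ∎

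**Lemma A.3.** *Let $\Omega$ be a stress for $F$. Then*
$$c_uW_{uv}+c_vW_{vu}=0\qquad\text{for all }uv\in E. \tag{3}$$
*If $t\notin F$, then $\Omega_{ts}=0$ for all $s\in S_t$.*

*Proof.* We have $\operatorname{tr}(CK\Omega K)=0$. Apply $\partial=\partial/\partial K_{uv}$. The term containing $\partial C$ vanishes because $\partial c$ is supported in $F$. The term containing $\partial\Omega$ vanishes because $KCK$ is zero on $\bar E$. What remains is twice the left side of (3).

If $t\notin F$, then $c_t=0$. For every $w\in N(t)\cap F$, equation (3) gives
$$0=W_{wt}=\sum_{s\in S_t}K_{ws}\Omega_{st}.$$
Lemma A.2 now gives $\Omega_{st}=0$. ∎

### A.2 Reduction to Connected Graphs

**Lemma A.4.** *Suppose that Proposition 3.2 holds for graphs with at most $n$ vertices. Then, in every graph, each flexible set with $|F|\le n$ satisfies*
$$r(F)=|R(F)|-\pi(F), \tag{4}$$
*and Theorem 3.1 holds whenever $|U|\le n$.*

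*Proof.* The stresses for $F$ supported on $R(F)$ form a space of dimension $|R(F)|-r(F)$. By Lemma A.3, they involve only non-edges with both ends in $F$. Such a non-edge lies in one component $F_0$ of $G[F]$, as does every vertex of $F$ that sees it. The space is therefore the direct sum, over the components, of the relations among the nonzero rows of $M(G[F_0])$.

Restricting a flex with support $F$ shows that $F_0$ is flexible in $G[F_0]$. By Proposition 3.2 and Lemma A.1, the corresponding summand has dimension one for a prism and zero otherwise. This proves (4).

Now let $F$ be the largest flexible subset of $U$. Its prism components are modules by Lemma A.2, and their marked non-edges are not linked to $F$. Hence
$$\nu(U)\le|U\setminus F|+|L(F)|\le|U\setminus F|+|R(F)|-\pi(F)=r(U).$$
Lemma A.1 gives $r(U)\le\nu(U)$, and also $r(U)\le|U\setminus T|+|R(T)|-\pi(T)$ for every $T\subseteq U$. ∎

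**Lemma A.5.** *Let $G$ be connected and let $V$ be flexible. Then $G$ has diameter at most two, and $M(G-u)$ has independent rows for every vertex $u$.*

*Proof.* Suppose that $t$ and $s$ are at distance three. Let $A$ be the set of neighbors of $t$ at distance two from $s$. Let $B$ be the set of neighbors of $s$ at distance two from $t$. Then $\emptyset\ne B\subseteq S_t$, and the neighbors of $B$ in $N(t)$ lie in $A$. Lemma A.2 gives $|A|>|B|$. By symmetry $|B|>|A|$, a contradiction. So the diameter is at most two, and $S_t=V\setminus N[t]$ for every $t$.

Fix a flex $c$ with no zero entry and a stress $\Omega$ for $V$. We claim that
$$uv\in E\ \text{ and }\ W_{uv}=W_{vu}=0\quad\Longrightarrow\quad Q_{uv}=0. \tag{5}$$
Let $\nabla$ be the $\mathbb R$-derivation of $\mathbb F$ with $\nabla K_{ij}=(KCK)_{ij}$ for $ij\in E$. Since $c$ is a flex, $\nabla K=KCK-\Lambda$ for a diagonal matrix $\Lambda$. Put
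$$\Omega^*=\nabla\Omega+CW+W^{\top}C .$$
This matrix is symmetric. It is zero on the diagonal and, by (3), on $E$. The product rule gives
$$K\Omega^*K=\nabla Q+\Lambda W^{\top}+W\Lambda,\qquad K\Omega^*=\nabla W+\Lambda\Omega+QC .$$
The first matrix has zero diagonal, so $\Omega^*$ is a stress for $V$. Under the hypothesis of (5), the second has $(u,v)$ entry $c_vQ_{uv}$ and $(v,u)$ entry $c_uQ_{uv}$. Applying (3) to $\Omega^*$ gives $2c_uc_vQ_{uv}=0$, which proves (5).

Let $\mathcal S_u$ be the space of stresses for $V$ whose $u$-th row is zero. Column $u$ of $M$ is a combination of the other columns, so $\mathcal S_u$ is exactly the space of row relations of $M(G-u)$. It therefore has a basis whose entries do not involve the variables $K_{us}$. Let $\Omega$ be an element of this basis.

For $v\in N(u)$ we have $W_{vu}=0$. Then (3) and (5) give
$$0=W_{uv}=\sum_{s\in N(u)}K_{us}\Omega_{sv},\qquad 0=Q_{uv}=\sum_{s\in N(u)}K_{us}W_{vs}.$$
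Since the $u$-th row of $\Omega$ is zero, neither $\Omega_{sv}$ nor $W_{vs}$ involves an edge at $u$. Comparing coefficients gives $\Omega_{sv}=W_{vs}=0$ for all $s,v\in N(u)$.

Fix $s\in N(u)$. For all $v\in N(u)$ we now have
$$0=W_{vs}=\sum_{z\in S_u}K_{vz}\Omega_{zs}.$$
Lemma A.2 gives $\Omega_{zs}=0$ for $z\in S_u$, so the whole $s$-th row of $\Omega$ is zero. Thus $\mathcal S_u\subseteq\mathcal S_s$ whenever $us\in E$. By connectivity, an element of $\mathcal S_u$ has all its rows zero. ∎

### A.3 Proof of Proposition 3.2 and Theorem 3.1

By Lemma A.4 it suffices to prove the proposition. We use induction on $p$, the case $p=1$ being trivial. So (4) and Theorem 3.1 are available, in every graph, for sets with fewer than $p$ vertices. Let $G$ be connected and not a prism, with $V$ flexible.

Suppose first that $\nu(V)<p$. A maximum matching misses some vertex $u$, so
$$\nu(V)=\nu(V-u)=r(V-u)=r(V).$$
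Consequently $\nu(V-v)=r(V-v)=\nu(V)$ for every $v$. By Fact 1, a minimum cover of $\mathcal B(G)$ contains no element of $V$.

Every non-edge has a link in $\mathcal B(G)$, because the diameter is at most two and each prism module has an outside neighbor. The cover is therefore all of $\bar E$. Hence $r(V)=|\bar E|$, as required.

It remains to rule out $\nu(V)=p$. In this case $|\bar E|\ge p$, and by induction every proper subset of the columns is independent. Let $m=\min_v\bar d(v)$. Lemma A.5 gives
$$|\bar E|\le p-1+m,$$
so $m\ge1$. Lemma A.2 then gives, for every $v$,
$$\bar d(v)<\deg(v),\qquad\text{and hence}\qquad p\ge2\bar d(v)+2,\quad \deg(v)\ge p/2. \tag{6}$$
Since $|\bar E|\ge mp/2$, we have $(m-2)(p-2)\le2$. Together with (6), this forces $m\le2$. Three cases remain:

- **(I)** $m=1$ and $|\bar E|=p$.
- **(II)** $m=2$ and $|\bar E|=p+1$.
- **(III)** $\bar G$ is 2-regular.

**Identities for cases (I) and (II).** Let $t$ be any vertex with $\bar d(t)=m$. The matrix $M_0=M(G-t)$ is square, and it is invertible by Lemma A.5. Let $P=M_0^{-1}$, and set $P_{w,ab}=0$ when $ab\in E$. Write $k_a=K_{ta}$ for $a\in N(t)$. The entries of $P$ do not involve $k$.

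Scale a flex with no zero entry so that $c_t=-1$. The equations $Mc=0$ become
$$c_w=\sum_{\{a,b\}\subseteq N(t)}P_{w,ab}\,k_ak_b\quad(w\ne t),\qquad\quad \sum_{w\in N(t)}K_{sw}k_wc_w=0\quad(s\in S_t). \tag{7}$$
Substitute the first formula into the second, and take the coefficients of $k_a^2k_b$ and $k_wk_ak_b$. For $s\in S_t$ and distinct $w,a,b\in N(t)$, this yields
$$K_{sa}P_{a,ab}=0,\qquad K_{sw}P_{w,ab}+K_{sa}P_{a,wb}+K_{sb}P_{b,wa}=0. \tag{8}$$

Suppose that $S_t$ contains no edge of $G$. Let $A$ be the set of vertices with a neighbor in $S_t$, so that $A\subseteq N(t)$. Let $B$ be the set of non-edges of $G-t$ that meet $S_t$.

If $w\in A$ sees a non-edge $e\notin B$ of $G-t$, then (8) gives $P_{w,e}=0$. Also, every vertex that sees an element of $B$ belongs to $A$. Summing diagonal entries of $PM_0=I$ and $M_0P=I$ therefore gives
$$|A|=\sum_{w\in A}\sum_{e\in B}P_{w,e}(M_0)_{e,w}=|B|. \tag{9}$$

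**Case (I).** Here $S_t=\{s\}$. Equation (9) reads $\deg(s)=\bar d(s)-1$, which contradicts (6).

**Case (II).** Here $\sum_v(\bar d(v)-2)=2$. Some vertex has $\bar d\ge3$, so $p\ge8$ by (6). Any two distinct vertices satisfy $\bar d(s)+\bar d(s')\le6$.

If $\bar G$ has a triangle $tss'$, we may choose $t$ in it with $\bar d(t)=2$. Then (9) applies. But $|A|\ge\deg(s)\ge4$, while $|B|=\bar d(s)+\bar d(s')-3\le3$. So $\bar G$ is triangle-free.

Take any $t$ with $\bar d(t)=2$, and write $S_t=\{s,s'\}$. At most four of the $p-3\ge5$ neighbors of $t$ are non-adjacent to $s$ or to $s'$. Choose $w\in N(t)$ adjacent to both. Since $c_w\ne0$, (7) gives a non-edge $ab$ in $N(t)$ with $P_{w,ab}\ne0$. The first identity in (8) shows that $w\notin\{a,b\}$.

As $\bar G$ is triangle-free, we may assume that $wb\in E$. The second identity then gives
$$K_{sw}P_{w,ab}=-K_{sb}P_{b,wa},\qquad K_{s'w}P_{w,ab}=-K_{s'b}P_{b,wa}.$$
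Both left sides are nonzero. Hence $K_{sw}K_{s'b}=K_{s'w}K_{sb}$, where the four entries are distinct indeterminates. This is a contradiction.

**Case (III).** Now $\bar G$ is a disjoint union of cycles, $p\ge6$ by (6), and $M$ is square and singular. A vertex on a cycle $\Gamma$ sees all non-edges of the other cycles. On $\Gamma$ itself it sees $\max(|\Gamma|-4,0)$ consecutive non-edges.

Call $\Gamma$ *short* if $|\Gamma|\le4$. The columns of a short cycle are independent and are supported on $p-|\Gamma|$ rows, so $p\ge2|\Gamma|$. With equality, $\bar G$ would consist of two short cycles of equal length. Then $M$ would consist of two square blocks with independent columns, and it would be nonsingular. Therefore
$$p\ge2|\Gamma|+1\qquad\text{for every short cycle }\Gamma. \tag{10}$$

If $p\le7$, this leaves the 6-cycle and the 7-cycle. The first is excluded because $G$ is not a prism. For the second, label the non-edges $\{i,i+1\}$ modulo 7. Setting $K_{i,i\pm3}=1$ and $K_{i,i\pm2}=0$ makes $M$ a permutation matrix, a contradiction.

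So $p\ge8$. Choose $t$ on a longest short cycle if there is one, and arbitrarily otherwise. Let $S_t=\{s,s'\}$. At most four non-edges meet $\{t,s,s'\}$, so we can choose a non-edge $ab$ disjoint from this set.

Set $K_{tz}=0$ for $z\notin\{a,b\}$. Column $t$ is now supported on row $ab$, and rows $ts,ts'$ are supported on columns $a,b$. Thus $\det M$ specializes to
$$\pm K_{ta}^2K_{tb}^2\,\big(K_{sa}K_{s'b}-K_{sb}K_{s'a}\big)\,\det M^*,$$
where $M^*$ omits the rows $ts,ts',ab$ and the columns $t,a,b$. Since $\bar G$ is 2-regular, the non-edges between $\{s,s'\}$ and $\{a,b\}$ form a matching. The factor in parentheses is therefore nonzero, and $M^*$ is singular.

The matrix $M^*$ consists of the columns $V\setminus\{t,a,b\}$ of $M(G-t+ab)$. So these columns contain a nonempty set $F$ that is flexible in that graph. By (4),
$$|R^*|-\pi(F)<|F|\le p-3,\qquad\text{where }R^*=R(F)\setminus\{ts,ts',ab\}. \tag{11}$$

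Suppose that $G[F]$ has a prism component. This component is a 6-cycle of $\bar G$, so it is adjacent in $G$ to every other vertex and must equal $F$. It sees all $p$ non-edges. It avoids $t,s,s',a,b$, so $p\ge11$. The left side of (11) is then $p-4>6$, a contradiction.

Hence $\pi(F)=0$, and by (11) some non-edge is not seen by $F$. So $F$ lies on the cycle $\Gamma$ containing that non-edge. There are three possibilities.

- *$|\Gamma|\ge5$.* The non-edges of $\Gamma$ seen by $F$ form a union of $|F|$ distinct arcs of length $|\Gamma|-4$. This union is not the whole cycle, so it has at least $|\Gamma|-5+|F|$ elements. Thus $|R^*|\ge p-8+|F|\ge|F|$.
- *$\Gamma$ is short and contains $t$.* By (10), $|R^*|\ge p-|\Gamma|-1\ge|\Gamma|\ge|F|$.
- *$\Gamma$ is short and does not contain $t$.* The cycle $\Gamma'$ through $t$ is short and at least as long. By (10), $p>|\Gamma|+|\Gamma'|$, so there is a third cycle and $p\ge2|\Gamma|+3$. Thus $|R^*|\ge p-|\Gamma|-3\ge|F|$.

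Each possibility contradicts (11). This proves Proposition 3.2. By Lemma A.4, Theorem 3.1 and (4) hold without any restriction on size. ∎

## B Identifiability Results

### B.1 Proof of Theorem 2.3

We use three standard facts from [18]. A semialgebraic set has finitely many connected components. It is a finite union of smooth semialgebraic manifolds. The image of such a manifold under a smooth semialgebraic map has dimension equal to the largest rank of the differential.

By (2), the kernel of $d\phi$ consists of the pairs $(KCK,C)$ with $Mc=0$ and $c$ supported in $U$. The generic rank of $d\phi$ is therefore $\rho=p+|E|+r(U)$. Theorem 3.1 gives (a).

The points where $d\phi$ has smaller rank have an image of dimension below $\rho$. The preimage of that image is a null set, since $\phi$ has rank $\rho$ almost everywhere. So the fiber through a generic parameter consists entirely of points of rank $\rho$. It is a smooth manifold with finitely many components and tangent space $\ker d\phi$.

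Let $f$ be a coordinate of $(K,D)$. If $df$ vanishes on $\ker d\phi$ generically, then $(d\phi,df)$ has rank at most $\rho$ everywhere. Hence $f$ is constant on each component of a generic fiber, and it is identifiable. Otherwise $f$ has nonzero derivative along the fiber at a generic point, and it takes a continuum of values there.

Since $r=\nu$, the set $F=\{v\in U:\nu(U-v)=\nu(U)\}$ is the largest flexible subset of $U$. This gives (b). Since $D$ and $\Sigma^o$ determine $K$, part (d) follows from (b) and the minimum formula in Theorem 3.1.

For (c), the derivative of $K_{ij}$ along a flex supported in $U$ is
$$(KCK)_{ij}=\sum_{v\in N[i]\cap N[j]\cap F}c_vK_{iv}K_{jv}.$$
This vanishes if the index set is empty. If $i\in F$, take a flex over $\mathbb F$ with $c_i\ne0$. Only the term $c_iK_{ii}K_{ij}$ involves $K_{ii}$, so the sum is nonzero. The case $j\in F$ is symmetric.

Finally, suppose that $i,j\notin F$ have a common neighbor in $F$, and that the sum vanishes for every flex supported in $U$. Passing to $G-ij$ adds just this one equation on the columns $F$. So $F$ remains flexible and has the same rank. However, $R(F)$ gains the non-edge $ij$ while $\pi(F)$ is unchanged. This contradicts (4). ∎

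### B.2 Proof of Theorem 2.4

The variety $\mathcal V_H$ is the closure of the image of an affine space under a rational map, so it is irreducible. By Theorem 2.3(a), its dimension is $p+s(H)$. It contains $\phi(K',D')$ for every diagonal $D'$ and every invertible symmetric $K'$ that vanishes on the non-edges of $H$. In particular, $G\subseteq H$ implies $\mathcal V_G\subseteq\mathcal V_H$.

**(a)** If $\mathcal V_G\not\subseteq\mathcal V_H$, some polynomial vanishing on $\mathcal V_H$ is nonzero at the generic covariance generated by $G$. There are finitely many graphs on $V$. So, generically, every explanation satisfies $\mathcal V_G\subseteq\mathcal V_H$. By irreducibility, $s(G)\le s(H)$, with equality exactly when the varieties coincide.

**(b)** The first statement follows from irreducibility. The last follows from (a), with the roles of $G$ and $H$ exchanged.

Suppose that $s(G)=s(H)$. Take $(K,D)\in\Theta_{G,V}$ at which $M$ has its generic rank; this is a condition on $K$ alone. Extend $\phi$ by letting the entries on $E(H)\setminus E(G)$ vary near zero. The extended map has rank at most $p+s(H)$ everywhere, and its restriction to $G$ already attains this rank at $(K,D)$. Both maps therefore have the same constant rank near this point, and locally they have the same image. This gives the required open set of parameters of $H$.

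The dimensions of the two kernels differ by $|E(H)\setminus E(G)|$. So the tangent space of the extended fiber projects onto the space of new entries. That fiber consequently contains points arbitrarily near $(K,D)$ at which all the new entries are nonzero. These are explanations with graph $H$.

**(c)** An explanation with noise below $\delta$ has $K'=(K^{-1}+D-D')^{-1}$ and $\|D-D'\|<\delta$. Choose $\delta_0$ so small that $K'$ retains every nonzero entry of $K$. Then $H\supseteq G$.

If (1) holds and $H\ne G$, then $H$ contains some $G+e$, and $s(H)\ge s(G+e)>s(G)$. If (1) fails for some $e$, then $s(G+e)\le s(G)$, and equality holds because $\mathcal V_G\subseteq\mathcal V_{G+e}$. The proof of (b) then gives explanations with graph $G+e$ whose noise is arbitrarily close to $D$, and hence below $\delta$.

For an explanation with graph $G$, the matrix $K-K'=K(D-D')K'$ vanishes on $\bar E$. This is a linear system in the diagonal of $D-D'$, with coefficient matrix $(K_{iv}K'_{jv})$. That matrix tends to $M$ as $\delta_0\to0$. If $\nu(G)=p$, it is injective for small $\delta_0$, so $(K',D')=(K,D)$. If $\nu(G)<p$, the fiber has positive dimension at $(K,D)$, and uniqueness fails. ∎
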